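# Reach and Distance Diffusion Labels at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Reach and distance diffusion, introduced by Cohen, learn labels on a graph by giving the edges random lifetimes or lengths and weighting each labeled node by a decreasing function of its rank. Cohen approximates the resulting soft labels to error $\epsilon$ using $\epsilon^{-2}$ simulations, each sketched with a parameter of order $\epsilon^{-2}$. With $n$ nodes and $m$ edges, this takes $O(\epsilon^{-4}m\log n)$ edge traversals.

We keep the number of simulations and reduce the expected sketch parameter to $O(\log^2(1/\epsilon))$ for every kernel that her theorem covers. For smooth kernels, including all power laws, we reduce it to a constant and obtain unbiased labels with $O(\epsilon^{-2}m\log n)$ edge traversals. Our error bound holds for the whole label vector in Euclidean norm. We also show that a polynomial improvement over $m/\epsilon^2$ would give an exponential speedup for counting the satisfying assignments of arbitrary Boolean formulas.

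## 1 Introduction

In semi-supervised learning on a graph, a set $S$ of *seed* nodes carries label vectors $y_j$, and we must infer labels for the other nodes. A kernel $\kappa_{ij}$ measures the relevance of seed $j$ to node $i$, and the *soft label* of $i$ is the weighted mean $\sum_j\kappa_{ij}y_j/\sum_j\kappa_{ij}$. Useful kernels are dense, so a scalable algorithm has to approximate these means without writing the kernel down.

Cohen [10] derived kernels from models of influence in networks. A simulation draws random edge lengths or lifetimes, and each node $i$ ranks the other nodes by the quality of their connection. The kernel is $\kappa_{ij}=\alpha(N_{ij})$, where $N_{ij}$ is the rank of $j$ and $\alpha$ is non-increasing. The label $f_i$ is the expected soft label. Her main theorem assumes $|x\alpha'(x)/\alpha(x)|\le1$. (The absolute value is implicit in [10].) It gives root mean square error (RMSE) $\sqrt3\,\epsilon$ in each component of $f_i$, using $\epsilon^{-2}$ simulations and all-distances sketches [8, 9] with parameter $\frac12\epsilon^{-2}$. The two factors multiply in the running time. We know of no later improvement of this guarantee. The follow-up study [6] uses the nearest-seed rule, which needs no sketches.

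It seems wasteful to solve every simulation to accuracy $\epsilon$ and then average. Indeed, for influence estimation, which is linear in neighborhood sizes, small sketches suffice because their errors cancel across simulations [12]. A soft label is different: it applies $\alpha$ to estimated ranks and then divides two estimated sums. Both steps introduce a bias that averaging does not remove.

### 1.1 Contributions

#### 1.1.1 Sketches of random size

Our main result, Theorem 3.5, removes the second factor of $\epsilon^{-2}$. Each row below uses $\lceil\epsilon^{-2}\rceil$ simulations and applies to both diffusion models.

| | Kernels | Expected sketch parameter | Expected edge traversals |
|---|---|---|---|
| Cohen [10] | $\lvert x\alpha'/\alpha\rvert\le1$ | $\frac12\epsilon^{-2}$ | $O(\epsilon^{-4}m\log n)$ |
| This paper | the same | $O(\log^2(1/\epsilon))$ | $O(\epsilon^{-2}\log^2(1/\epsilon)\,m\log n)$ |
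| This paper | smooth | $O(1)$ | $O(\epsilon^{-2}m\log n)$ |

Our RMSE is at most $\epsilon$ per component, and at most $\sqrt2\,\epsilon$ for the whole vector regardless of the number of classes. The smooth kernels include $1/x$ and $1/x^{1.5}$, the two that are sketched in the experiments of [10]. For these, our bound for the entire computation has the order of the bound for a single simulation in [10].

We remove the bias with multilevel Monte Carlo [15], using a random level [17] and antithetic differences [7]. Blanchet, Glynn and Pei [4] and Shi and Cornish [18] apply this combination to ratio estimators, and the rates $\epsilon^{-2}$ and $\epsilon^{-2}\log^2(1/\epsilon)$ are familiar for nested expectations. The constants in those results depend on moments and derivatives of the problem at hand. A soft label depends on up to $n$ correlated ranks and has an unknown, possibly tiny, denominator. Our contribution is a sketch estimator with a first-order expansion whose error bounds depend on neither the graph nor the seeds (Theorem 3.4).

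#### 1.1.2 A matching lower bound

Sampling alone clearly needs order $\epsilon^{-2}$ simulations, but an algorithm that knows the distribution is not obliged to sample. Theorem 6.1 applies to all algorithms. For any fixed $\gamma\in(0,1/2]$ and $\delta>0$, it rules out time $(m/\epsilon^2)^{1-\delta}$ at $\epsilon=m^{-\gamma}$, unless satisfying assignments of Boolean formulas can be counted exponentially faster than by exhaustive search.

The proof combines low-degree extension, as used in average-case fine-grained complexity [2], with reconstruction from noisy sums [11] in the Fourier form of Dwork and Yekhanin [13]. Feischl, Grässle and Zehetgruber [14] give a conditional optimality result for the Monte Carlo rate in a different setting, the integration of neural networks.

### 1.2 Overview

Section 2 recalls the model. Section 3 defines the estimator and bounds its error, and Section 4 bounds its cost. Section 5 treats kernel selection and leave-one-out labels. Section 6 proves the lower bound.

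## 2 Model

The input is a directed graph with $n\ge2$ nodes and $m$ edges, a set $M$ of nodes of unit mass, and seeds $S\subseteq M$. The other nodes have mass zero, as in [10]. Each $y_j$ is a probability vector. We write $|v|$ for the Euclidean norm and $\|Z\|_p=(\mathsf E|Z|^p)^{1/p}$ for a random vector $Z$.

### 2.1 Reach and distance diffusion

In distance diffusion, a simulation draws lengths $\ell_e\ge0$, and $d_{ij}$ is the shortest-path distance. In reach diffusion it draws lifetimes $\mu_e\ge0$, and the best path is the one whose smallest lifetime is largest. The joint distribution is arbitrary. Variables on nodes can be moved to edges by splitting nodes.

Only ranks matter, so we treat the models together. For reach diffusion put $\ell_e=1/(1+\mu_e)$. The value of a path combines its lengths by an operation $\oplus$, which is addition for distance diffusion and maximum for reach diffusion. Let $d_{ij}$ be the least value of a path from $i$ to $j$, with $d_{ii}=0$ and $d_{ij}=\infty$ if there is no path. For $j$ reachable from $i$, put
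$$R_{ij}=\{h: d_{ih}\le d_{ij}\},\qquad N_{ij}=|R_{ij}\cap M|,\qquad s_{ij}=|R_{ij}\cap S|.$$
Ties are allowed throughout.

### 2.2 Kernels and soft labels

The label in one simulation, and the label we wish to estimate, are
$$f'_i=\frac{\sum_j\alpha(N_{ij})\,y_j}{\sum_j\alpha(N_{ij})},\qquad f_i=\mathsf E f'_i. \tag{1}$$
Sums over $j$ range over the seeds reachable from $i$, and $0/0$ is the zero vector.

Let $\alpha:[1,\infty)\to(0,\infty)$ be non-increasing, put $\phi(u)=\ln\alpha(e^u)$, and let $c\ge1$.

- We say that $\alpha$ has *decay at most $c$* if $\phi$ is $c$-Lipschitz. Cohen's hypothesis gives decay at most $1$.
- Such an $\alpha$ is *smooth* if $\phi$ also has a $c^2$-Lipschitz derivative. Examples are $(x+a)^{-b}$ with $a\ge0$ and $0\le b\le c$.

Estimated ranks may fall below $1$, so we extend $\phi$ to $u<0$. The extension is affine with slope $\phi'(0)$ in the smooth case and constant otherwise. It preserves the Lipschitz bounds.

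Running times count operations on reals. We assume that drawing a simulation takes $O(m)$ operations. Drawing a key, evaluating $\alpha$, and adding a multiple of a seed label each count as one operation. The last is literally one addition when each seed has a single class.

## 3 Approximate soft labels

Until Section 3.3 we fix a simulation and a node $i$, and drop the index $i$. We assume that $i$ reaches a seed, since otherwise $f'$ and all our estimates are zero.

### 3.1 Sketches

Give the nodes of a set $U$ independent $\mathsf{Exp}(1)$ keys. The bottom-1 all-distances sketch of $i$ [8] lists each reachable $j\in U$ that has the smallest key in $R_j\cap U$, together with its distance and key. The smallest key within any given distance from $i$ can be read from this list.

A *round* consists of three independent sketches, one with $U=M$ and two with $U=S$. For each reachable seed $j$ they define, respectively:

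- $X_j$, the smallest key in $R_j\cap M$, which is exponential with mean $1/N_j$;
- $Y_j$, the smallest key in $R_j\cap S$, which is exponential with mean $1/s_j$;
- $I_j$, the indicator that $j$ is listed in the third sketch.

The number of rounds is our sketch parameter. Given $k$ independent rounds, we denote averages over them by bars and define
$$F_k=\frac{\sum_j \bar I_j\,\bar Y_j^{-1}\,\alpha(1/\bar X_j)\,y_j}{\sum_j \bar I_j\,\bar Y_j^{-1}\,\alpha(1/\bar X_j)}. \tag{2}$$
Only listed seeds contribute, and $|F_k|\le1$.

Partition the reachable seeds into *tie classes* of equal distance. The next lemma is the classical independence of records, in a form that allows ties.

**Lemma 3.1.** *In one round, $\mathsf EI_j=1/s_j$, and at most one member of each tie class has $I_j=1$. The vectors $(I_j)_{j\in K}$ of different tie classes $K$ are independent.*

*Proof.* All $j\in K$ have the same set $R_j\cap S$, and its smallest key is almost surely unique. The indicators of the closer classes are determined by the relative order of the keys in those classes. Given that order, each $j\in K$ has the smallest key of $R_j\cap S$ with probability $1/s_j$. So the conditional law of $(I_j)_{j\in K}$ does not depend on the earlier indicators. ∎

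### 3.2 Estimation error analysis

All constants in this subsection are absolute. Define
$$p_j=\frac{\alpha(N_j)}{\sum_{j'}\alpha(N_{j'})},\qquad q_j=p_js_j\bar I_j,\qquad g_j=\frac{\alpha(1/\bar X_j)}{\alpha(N_j)\,s_j\bar Y_j}.$$
Then
$$f'=\sum_jp_jy_j,\qquad F_k=\frac{\sum_jq_jg_jy_j}{\sum_jq_jg_j}.$$
The family $(q_j)$ carries the error of sampling seeds, and the family $(g_j)$ carries the error of estimating ranks. The two families are independent of each other. We begin with the first.

**Lemma 3.2.** *For fixed vectors $v_j$, the sum $Q=\sum_j(q_j-p_j)v_j$ satisfies*
$$\mathsf E|Q|^2\le\frac1k\sum_jp_j|v_j|^2,\qquad \mathsf E|Q|^4\le\frac{19}{k^2}\sum_jp_j|v_j|^4.$$

*Proof.* Since $\alpha$ is non-increasing, each of the $s_j$ seeds $h\in R_j$ has $p_h\ge p_j$. Hence
$$p_js_j\le1. \tag{3}$$
For one round and one tie class $K$, let $W=\sum_{j\in K}p_js_jI_jv_j$ and $\zeta=W-\mathsf EW$. By Lemma 3.1, the vectors $\zeta$ are independent over rounds and classes, and their sum is $kQ$. At most one term of $W$ is nonzero, so for $b\in\{2,4\}$,
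$$\mathsf E|W|^b=\sum_{j\in K}\frac{(p_js_j)^b}{s_j}|v_j|^b\le\sum_{j\in K}p_j|v_j|^b.$$
The first claim follows from $\mathsf E|\zeta|^2\le\mathsf E|W|^2$. For the second, expand the fourth power and use $\mathsf E|\zeta|^4\le16\,\mathsf E|W|^4$:
$$\mathsf E|kQ|^4\le\sum\mathsf E|\zeta|^4+3\Big(\sum\mathsf E|\zeta|^2\Big)^2\le16k\sum_jp_j|v_j|^4+3k^2\Big(\sum_jp_j|v_j|^2\Big)^2.$$
Jensen's inequality bounds this by $19k^2\sum_jp_j|v_j|^4$. ∎

For the rank error, the linear part of $g_j-1$ in the smooth case is
$$\lambda_j=-\phi'(\ln N_j)\,(N_j\bar X_j-1)-(s_j\bar Y_j-1).$$

**Lemma 3.3.** *If $k\ge256c^2$, then $\|g_j-1\|_4=O(c/\sqrt k)$. If $\alpha$ is also smooth, then $\|g_j-1-\lambda_j\|_2=O(c^2/k)$.*

*Proof.* The variables $a=N_j\bar X_j$ and $b=s_j\bar Y_j$ are independent, and each is the mean of $k$ independent $\mathsf{Exp}(1)$ variables. Let $t=\lfloor\sqrt k\rfloor$, so that $8c\le\sqrt k/2\le t\le k/2$. The Gamma moments give
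$$\mathsf Ea^t=\prod_{h=0}^{t-1}\Big(1+\frac hk\Big)\le e,\qquad \mathsf Ea^{-t}=\prod_{h=1}^{t}\Big(1-\frac hk\Big)^{-1}\le e^2,$$
and likewise for $b$. Thus $\Lambda=|\ln a|+|\ln b|$ satisfies $\mathsf Ee^{t\Lambda}\le(e+e^2)^2$. Put $\Gamma=c\Lambda e^{c\Lambda}$. Since $4c\le t/2$,
$$\mathsf E\Gamma^4\le(c/t)^4\,\mathsf E\big[(t\Lambda)^4e^{t\Lambda/2}\big]=O(c^4/k^2). \tag{4}$$

We have $g_j=e^\xi$, where $\xi=\phi(\ln N_j-\ln a)-\phi(\ln N_j)-\ln b$. Therefore $|\xi|\le c\Lambda$ and $|g_j-1|\le\Gamma$, which proves the first claim.

In the smooth case, write $\phi'$ for $\phi'(\ln N_j)$. Then
$$g_j-1-\lambda_j=(e^\xi-1-\xi)+(\xi+\phi'\ln a+\ln b)+\phi'\cdot(a-1-\ln a)+(b-1-\ln b).$$
The second term has absolute value at most $\frac12c^2\ln^2a\le\frac12\Gamma^2$. The inequality $|e^u-1-u|\le\frac12u^2e^{|u|}$ gives the bound $\frac12\Gamma^2$ for each of the other three. The claim follows from (4). ∎

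We now combine the two errors. The boundedness of $F_k$ lets us do so without a lower bound on its denominator.

**Theorem 3.4.** *There is an absolute constant $C$ such that the following hold for all $k\ge256c^2$.*

*(a) If $\alpha$ has decay at most $c$, then $\|F_k-f'\|_4\le Cc/\sqrt k$.*

*(b) If $\alpha$ is also smooth, there is a mean-zero function $H$ of one round, not depending on $k$, whose average $\bar H$ over the $k$ rounds satisfies $\|F_k-f'-\bar H\|_2\le Cc^2/k$.*

*Proof.* For fixed vectors with $|v_j|\le2$, write
$$\sum_jq_jg_jv_j-\sum_jp_jv_j=\sum_j(q_j-p_j)g_jv_j+\sum_jp_j(g_j-1)v_j.$$
Apply Lemma 3.2 conditionally on $(g_j)$. Since $\mathsf Eg_j^4=O(1)$ by Lemma 3.3, the first sum on the right has $L^4$ norm $O(1/\sqrt k)$. The second has $L^4$ norm $O(c/\sqrt k)$ by Minkowski's inequality, which needs no independence between the $g_j$.

Let $z_j=y_j-f'$, so that $|z_j|\le2$ and $\sum_jp_jz_j=0$. Put $A=\sum_jq_jg_jz_j$ and $D=\sum_jq_jg_j$. The choices $v_j=z_j$ and $v_j=1$ give
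$$\|A\|_4+\|D-1\|_4=O(c/\sqrt k).$$
Since $D(F_k-f')=A$, we have
$$F_k-f'=A+(1-D)(F_k-f'). \tag{5}$$
Together with $|F_k-f'|\le2$, this proves (a).

By Cauchy–Schwarz and (a), the last term of (5) has $L^2$ norm at most $\|1-D\|_4\|F_k-f'\|_4=O(c^2/k)$. It remains to linearize $A$. Define
$$H=\sum_jp_j\big[(s_jI_j-1)-\phi'(\ln N_j)(N_jX_j-1)-(s_jY_j-1)\big]z_j.$$
Then $\mathsf EH=0$ and
$$A-\bar H=\sum_j(q_j-p_j)(g_j-1)z_j+\sum_jp_j(g_j-1-\lambda_j)z_j.$$
The first sum has $L^2$ norm $O(c/k)$, by Lemma 3.2 conditionally on $(g_j)$ and then Lemma 3.3. The second has $L^2$ norm $O(c^2/k)$, by Lemma 3.3 and Minkowski's inequality. This proves (b). ∎

### 3.3 Randomizing the sketch parameter

For smooth kernels, Theorem 3.4(b) bounds the bias by $Cc^2/k$. A fixed sketch parameter would therefore give a total cost of order $\epsilon^{-3}$. To reach $\epsilon^{-2}$, we use small sketches in most simulations and estimate their bias from the few simulations that receive large ones.

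Let $C_0=\max\{256,300C^2\}$ and $J=\lceil2\log_2(1/\epsilon)\rceil$. We choose a base size $k_0$ and level probabilities $w_r$ as follows.

- For smooth $\alpha$: $k_0=\lceil C_0c^2\rceil$ and $w_r=2\cdot3^{-r}$ for $r\ge1$.
- For general $\alpha$: $k_0=\lceil C_0c^2J\rceil$ and $w_r=2^{-r}/(1-2^{-J})$ for $1\le r\le J$.

Put $k_r=2^rk_0$.

**Algorithm 1.** Repeat the following $T=\lceil\epsilon^{-2}\rceil$ times, independently.

1. Draw a simulation and, independently, a level $r$ with probability $w_r$.
2. Compute $k_r$ rounds of sketches for all nodes.
3. At each node, evaluate (2) on the first $k_0$ rounds, on all $k_r$ rounds, and on each of the two halves. Call the results $F_{k_0}$, $F_{k_r}$, $F^{(1)}$ and $F^{(2)}$. Set
$$\Delta_r=F_{k_r}-\tfrac12\big(F^{(1)}+F^{(2)}\big),\qquad \hat f'=F_{k_0}+\Delta_r/w_r.$$

For each node $i$, return the average $\hat f_i$ of its $T$ values $\hat f'$.

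**Theorem 3.5 (main theorem).** *Let $0<\epsilon\le1/2$ and let $\alpha$ have decay at most $c$. For both reach and distance diffusion, Algorithm 1 uses $\lceil\epsilon^{-2}\rceil$ simulations and satisfies*
$$\mathsf E|\hat f_i-f_i|^2\le2\epsilon^2$$
*at every node $i$. Each component has RMSE at most $\epsilon$. The expected number of rounds per simulation is $O(c^2\log^2(1/\epsilon))$. If $\alpha$ is smooth, this number is $O(c^2)$ and $\mathsf E\hat f_i=f_i$.*

*Proof.* The expected number of rounds is $\sum_rw_rk_r$. It equals $4k_0$ in the smooth case and is at most $2Jk_0$ in general.

Condition on the simulation. Averaging over the level gives
$$\mathsf E|\hat f'-f'|^2\le\frac{2C^2c^2}{k_0}+2\sum_r\frac{\mathsf E|\Delta_r|^2}{w_r}. \tag{6}$$
In the general case, Theorem 3.4(a) gives $\|\Delta_r\|_2\le3Cc/\sqrt{k_r}$. Since $w_rk_r\ge k_0$, the right side of (6) is at most $(2+18J)C^2c^2/k_0\le20C^2/C_0$.

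In the smooth case, the average of $H$ over all rounds is the mean of its averages over the two halves. The linear terms therefore cancel in $\Delta_r$, and Theorem 3.4(b) gives $\|\Delta_r\|_2\le3Cc^2/k_r$. The right side of (6) is then at most
$$\frac{2C^2c^2}{k_0}+\frac{9C^2c^4}{k_0^2}\sum_{r\ge1}\Big(\frac34\Big)^r\le\frac{29C^2}{C_0}.$$
In both cases $\|\hat f'-f'\|_2\le1/3$.

Still conditioning on the simulation, $\mathsf E\Delta_r=\mathsf EF_{k_r}-\mathsf EF_{k_{r-1}}$, so the expectation of $\hat f'$ telescopes. In the general case it equals $\mathsf EF_{k_J}$, which is within $Cc/\sqrt{k_J}\le\epsilon/10$ of $f'$. In the smooth case the series converges absolutely, and the expectation equals $\lim_r\mathsf EF_{k_r}=f'$.

Now remove the conditioning. Since $|f'|\le1$, we have $\|f'-f_i\|_2\le1$, and so $\|\hat f'-f_i\|_2\le4/3$. Adding the variance of the average to its squared bias gives
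$$\mathsf E|\hat f_i-f_i|^2\le\frac{16}{9T}+\frac{\epsilon^2}{100}\le2\epsilon^2.$$
A single component of $f'$ lies in $[0,1]$ and has standard deviation at most $1/2$. The same calculation bounds the mean square error of a component by $(5/6)^2/T+\epsilon^2/100\le\epsilon^2$. ∎

Entries of $\hat f_i$ may fall outside $[0,1]$. Clipping them cannot increase the error, although it may introduce bias. Concentration follows from the usual median argument.

**Corollary 3.6.** *The componentwise median of $b\ge32\ln(1/\delta)$ independent runs is within Euclidean distance $8\epsilon$ of $f_i$ with probability at least $1-\delta$.*

*Proof.* Call a run good if its Euclidean error is at most $4\epsilon$. Each run is good with probability at least $7/8$. By Hoeffding's inequality, at least $3b/4$ runs are good, except with probability $e^{-b/32}$. In each component, at least $b/4$ good runs then have an absolute error no smaller than that of the median. Summing over components shows that the squared error of the median is at most $(4/b)\cdot b\cdot16\epsilon^2$. ∎

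## 4 Algorithms

The sketches are computed by the pruned searches of [8] for distances and [10] for lifetimes. We include the short argument, which covers both models and ties.

Process the nodes $j\in U$ by increasing key. Maintain for each node $i$ its least distance $d(i)$ to a processed node, initially $\infty$. By definition, $j$ belongs to the sketch of $i$ exactly when $d_{ij}<d(i)$ just before $j$ is processed. To process $j$, run Dijkstra's algorithm from $j$ on the reversed graph with the operation $\oplus$. Queue a node only when its value $d(\cdot)$ strictly decreases.

**Lemma 4.1.** *One round takes $O(m\log n)$ edge traversals and $O((m+n\log n)\log n)$ time in expectation. Given $k$ rounds, (2) can be evaluated at all nodes in expected time $O(kn\log^2n)$.*

*Proof.* Dijkstra's algorithm is valid for both operations, since $\oplus$ is monotone and $\ell\oplus d\ge d$. Let $W=\{i:d_{ij}<d(i)\}$ just before $j$ is processed. Tentative values come from paths to $j$, so only nodes of $W$ are queued.

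An optimal path from $i\in W$ to $j$ stays in $W$. Otherwise it passes through some $h\notin W$ after a prefix of value $a$, and then
$$d(i)\le a\oplus d(h)\le a\oplus d_{hj}\le d_{ij},$$
a contradiction. The search therefore settles exactly the nodes of $W$, with their correct values.

A node is thus scanned once per entry of its sketch. The expected number of entries is the sum of $1/|R_{ij}\cap U|$ over reachable $j\in U$, which is at most $1+\ln n$. With Fibonacci heaps this gives the first claim.

To evaluate (2) at a node, group the entries of its $3k$ lists by distance. There are at most $n$ distinct distances, so a search tree does this in $O(\log n)$ time per entry. Sweep the groups by increasing distance, maintaining the sums of the current smallest keys. Each entry changes one summand. After a group is processed, these sums give $\bar X_j$ and $\bar Y_j$ for the seeds listed in it. ∎

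**Corollary 4.2.** *For smooth $\alpha$, Algorithm 1 takes $O(c^2\epsilon^{-2}m\log n)$ edge traversals and $O(c^2\epsilon^{-2}(m+n\log n)\log n)$ time in expectation. For general $\alpha$ of decay at most $c$, both bounds are multiplied by $O(\log^2(1/\epsilon))$.*

## 5 Parameter setting

Cohen tunes $\alpha$ by reusing one set of sketches and comparing leave-one-out labels of the seeds. Both features carry over.

First, in each of our two cases the sketches depend on $\alpha$ only through $c$. One set of sketches therefore serves all kernels of the class. For a finite family $\mathcal A$ of candidates, Corollary 3.6 with $O(\log(n|\mathcal A|/\delta))$ runs covers all nodes and all candidates at once, so the kernel may be chosen after seeing the estimates.

Second, the leave-one-out label of a seed $i$ and its estimate are obtained by omitting $j=i$ from (1) and (2). Every other reachable seed has $s_j\ge2$ and $p_j(s_j-1)\le1$. Thus (3) becomes $p_js_j\le2$, and the bounds of Lemma 3.2 grow by a factor of at most $8$. The denominator $D$ may now vanish, but then $A=0$ and (5) still holds. Theorem 3.5 follows for these labels with a larger absolute constant $C$.

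## 6 Optimality of the rate

We use the following assumption.

**Formula counting hypothesis.** There is no $\eta>0$ for which a bounded-error randomized algorithm counts the satisfying assignments of every Boolean formula $\Phi$ on $\nu$ variables in time $2^{(1-\eta)\nu}|\Phi|^{O(1)}$.

Satisfiability of general formulas was proposed as a source of hardness in [1]. Our assumption is implied by the corresponding one for deciding CNF satisfiability with unbounded clause width. The recent refutations of the Exponential Time Hypothesis concern bounded width and leave the unbounded-width hypothesis open [5, Section 1.2].

Call an instance *grouped* if it has the following form. There are two seeds $z_1,z_0$ with labels $(1,0),(0,1)$, and $M=S$. The kernel is $\alpha(x)=1/x$. The edges are partitioned into groups. The edges of a group share one $\mathsf{Exp}(1)$ length or lifetime, and different groups are independent. Shared variables and nodes of mass zero are both part of the model in [10].

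**Theorem 6.1.** *Fix $\gamma\in(0,1/2]$, $\delta\in(0,1)$, and either diffusion model. Suppose an algorithm, given $m$ and a grouped instance with at most $m$ nodes and $m$ edges, estimates the first component of every $f_i$ with RMSE at most $\epsilon=m^{-\gamma}$ in expected time $O((m/\epsilon^2)^{1-\delta})$. Then the formula counting hypothesis is false.*

*Proof.* We encode partial counts in a polynomial and build a graph whose labels determine the Fourier transform of that polynomial's character. Approximate labels then reveal most values of the polynomial, and self-correction recovers the rest.

**The polynomial.** Set $t=\lceil24/\delta\rceil$ and $h=\lceil(t+6)/(2\gamma)\rceil$, so that $h\ge t+6$. Implied constants below may depend on $t$ and $h$. After adding a constant number of unused variables, we may assume $\nu=(t+h)\beta$ for an integer $\beta$. Let $B=2^\beta$.

By formula balancing and Barrington's theorem [3], the truth value of $\Phi$ is a fixed entry of a product of $\sigma=|\Phi|^{O(1)}$ permutation matrices of order $5$. Each matrix is selected from two by the value of one variable, and the product can be constructed in polynomial time. Pad it so that $\sigma\ge\nu$. If $\sigma^{t+10}>B$, exhaustive search takes time $\sigma^{O(1)}$. We therefore assume that $\sigma^{t+10}\le B$ and that $\nu$ is large.

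The interval $(\sigma B,2\sigma B]$ contains at least $\nu+1$ primes. By the Chinese remainder theorem, it suffices to find the count modulo each of $\nu+1$ of them. Fix such a prime $q$.

View $t\beta$ of the variables as the binary digits of $x\in\{0,\dots,B-1\}^t\subset\mathbb F_q^t$. Let $w$ range over the $B^h$ assignments to the other variables. Each digit of $x_s$ is interpolated by a polynomial $\psi(x_s)$ of degree less than $B$. Replace each selection between matrices $A_0,A_1$ by such a digit with $(1-\psi(x_s))A_0+\psi(x_s)A_1$. Let $P(x)$ be the sum over $w$ of the designated entry of the product. Then
$$\deg P\le\sigma(B-1)\le q-2,$$
and the count modulo $q$ is the sum of $P$ over $\{0,\dots,B-1\}^t$.

**The graph.** There is one group $(s,a)$ for each coordinate $s\le t$ and each $a\in\mathbb F_q$. We build a layered graph in which each layer reads one coordinate. A node in a layer reading $x_s$ has one out-edge in each group $(s,a)$, leading to the next state when $x_s=a$.

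The first layer consists of *query nodes* $(u,b)\in\mathbb F_q^t\times\mathbb F_q$. The first $t$ layers read $x_1,\dots,x_t$ in turn, with transitions
$$(u_s,\dots,u_t,b)\longmapsto(u_{s+1},\dots,u_t,\ b+u_sx_s).$$
They leave an accumulator with value $b+\langle u,x\rangle$.

The next $\sigma B^h$ layers add $P(x)$ to the accumulator. A state holds the accumulator and a row vector in $\mathbb F_q^5$. For each $w$ in turn, we multiply the appropriate unit vector by the $\sigma$ matrices, one per layer. The last of these transitions also adds the designated entry to the accumulator and resets the vector. A layer whose matrix is fixed by $w$ reads $x_1$ and ignores it. The final transition leads to $z_1$ if the accumulator ends at zero, and to $z_0$ otherwise.

For uniform $x\in\mathbb F_q^t$, the computation from $(u,b)$ thus ends at $z_1$ with probability
$$\pi(u,b)=\Pr_x\big[P(x)+\langle u,x\rangle+b=0\big].$$
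To make both seeds reachable, add a path from each seed to the other with one edge from every group.

*Distance diffusion.* Let $x_s$ be the value $a$ for which group $(s,a)$ is shortest. Then $x$ is uniform. Every path from a query node to a seed crosses all layers, and only the computation on $x$ takes a shortest edge in every layer. So that computation ends at the strictly closer seed. Hence $z_1$ is ranked first with probability $\theta\pi(u,b)$, where $\theta=1$.

*Reach diffusion.* For each query node, each $s$, and each pair $a\ne a'$, add a two-edge path to $z_0$ with groups $(s,a)$ and $(s,a')$. Consider the subgraph formed by the $t$ longest-lived groups. These groups have distinct coordinates with probability
$$\theta=\prod_{s=0}^{t-1}\frac{(t-s)q}{tq-s}\ge\frac{t!}{t^t}.$$
In that case they specify a uniform $x$, and a query node reaches in this subgraph only the seed at which its computation ends. Otherwise they repeat one coordinate and miss another, so a query node reaches $z_0$ and does not reach $z_1$. Again there is no tie, and $z_1$ is ranked first with probability $\theta\pi(u,b)$.

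In both models the two seeds have weights $1$ and $1/2$. The first component of $f_{(u,b)}$ is therefore $(1+\theta\pi(u,b))/3$.

Parallel edges can be removed by subdividing every edge into two edges of the same group. The graph has size $O(\sigma B^hq^7+q^{t+3})$, which is at most $m=B^{h+8}$ for large $\nu$. For this $m$,
$$B^{t+6}\le\epsilon^{-2}\le B^{t+15}. \tag{7}$$

**Decoding.** The assumed algorithm gives estimates $\hat\pi(u,b)$ with RMSE at most $3\epsilon/\theta$, which we clip to $[0,1]$. Their errors may be arbitrarily correlated. Let $\omega$ be a primitive complex $q$th root of unity. Fourier inversion gives
$$\omega^{P(x)}=\sum_{u,b}\pi(u,b)\,\omega^{-b-\langle u,x\rangle}.$$
Let $e(x)$ be the error made by substituting $\hat\pi$ for $\pi$. By Parseval's identity,
$$\mathsf E\Big[q^{-t}\sum_x|e(x)|^2\Big]=\sum_u\mathsf E\Big|\sum_b\big(\hat\pi(u,b)-\pi(u,b)\big)\omega^{-b}\Big|^2\le\frac{9q^{t+2}\epsilon^2}{\theta^2}.$$

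Round each reconstructed value to the nearest $q$th root of unity, written $\omega^{\tilde P(x)}$. Distinct roots are at least $4/q$ apart. Thus $\tilde P(x)=P(x)$ whenever $|e(x)|\le1/q$, and arithmetic with $O(\log q)$ bits suffices for this. The expected fraction of wrong values is at most $9q^{t+4}\epsilon^2/\theta^2$. By Markov's inequality and (7), that fraction exceeds $1/(4q)$ with probability
$$O(q^{t+5}\epsilon^2)=O(\sigma^{t+5}/B)=O(\nu^{-5}).$$

Suppose it does not. Since $\deg P\le q-2$, for all $x,v\in\mathbb F_q^t$ we have
$$P(x)=-\sum_{a\ne0}P(x+av).$$
This is the standard self-correction along a line [16]. For uniform $v$, each point $x+av$ with $a\neq0$ is uniform. Evaluating the right side with $\tilde P$ therefore gives $P(x)$ with probability at least $3/4$. Majorities of $O(\nu)$ trials recover $P$ on all of $\{0,\dots,B-1\}^t$, except with probability $2^{-\nu}$. A union bound over the primes shows that the final count is correct with probability $1-o(1)$.

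**Running time.** For each prime, building the graph takes $B^{h+8}\sigma^{O(1)}$ time. The Fourier transform, computed one coordinate at a time, and the self-correction take $B^{t+1}\sigma^{O(1)}$ time. By (7) and $\delta t\ge24$, the assumed algorithm takes expected time
$$O\big(B^{(t+h+23)(1-\delta)}\big)=O(B^{t+h-1}).$$
The total expected time is $2^{(1-1/(t+h))\nu}|\Phi|^{O(1)}$. Stopping at ten times this bound gives a bounded-error algorithm, contradicting the hypothesis. ∎

The proof only needs the label to determine, by a fixed affine map, the probability that $z_1$ is ranked first. It therefore also applies to every fixed kernel with $\alpha(1)>\alpha(2)$, and to the nearest-seed rule.

## 7 Conclusion

Kernel-density labels for reach and distance diffusion can be computed in time $m/\epsilon^2$ up to logarithmic factors, in place of $m/\epsilon^4$. Under the formula counting hypothesis, no polynomial improvement is possible in the general model.

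The lower bound uses edges that share random variables. Whether independent or fixed lengths admit a faster algorithm remains open, as does the need for the logarithmic factors. Our results are asymptotic: we have not optimized the constants or evaluated the estimator experimentally.

## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams. Simulating branching programs with edit distance and friends. STOC, 2016.

[2] M. Ball, A. Rosen, M. Sabin, and P. N. Vasudevan. Average-case fine-grained hardness. STOC, 2017.

[3] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. JCSS 38, 1989.

[4] J. H. Blanchet, P. W. Glynn, and Y. Pei. Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.

[5] J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch (MIT Hardness Group). ETH is dead, long live SH. arXiv:2611.02650, 2026.

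[6] E. Buchnik and E. Cohen. Bootstrapped graph diffusions: exposing the power of nonlinearity. arXiv:1703.02618, 2017.

[7] K. Bujok, B. M. Hambly, and C. Reisinger. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. Methodol. Comput. Appl. Probab. 17, 2015.

[8] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS 55, 1997.

[9] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. IEEE TKDE, 2015. arXiv:1306.3284.

[10] E. Cohen. Semi-supervised learning on graphs through reach and distance diffusion. arXiv:1603.09064, 2016.

[11] I. Dinur and K. Nissim. Revealing information while preserving privacy. PODS, 2003.

[12] N. Du, L. Song, M. Gomez-Rodriguez, and H. Zha. Scalable influence estimation in continuous-time diffusion networks. NIPS, 2013.

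[13] C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO, 2008.

[14] M. Feischl, B. Grässle, and F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751, 2025.

[15] M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research 56, 2008.

[16] R. J. Lipton. New directions in testing. In Distributed Computing and Cryptography, DIMACS Series 2, 1991.

[17] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research 63, 2015.

[18] Y. Shi and R. Cornish. On multilevel Monte Carlo unbiased gradient estimation for deep latent variable models. AISTATS, 2021.
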